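# Morse Programs in the Mean: Sharp Global Stability of the Optimum Value

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the global optimum value of a nonconvex program on a ball of $R^n$ with $m$ equality constraints, $1\le m\le n$, and finitely many inequality constraints. The objective is $C^2$, the constraints are $C^k$, and no constraint qualification is assumed. The value is capped at a constant, which is also assigned to infeasible programs. We average over a box of right-hand sides and linear perturbations of the objective.

If $k>(n-m+2)/2$, allowing the constraints to be violated by $\delta$ lowers the mean value by $O(\delta^s)$, where $s=\min\{1,\,2-(n-m+2)/k\}$. If $k\ge n-m+2$, the value function is locally of bounded variation, and the least exact penalty parameter exceeds $L$ with probability $O(1/L)$. For $m\ge2$, the exponent and both thresholds are best possible. The proofs rest on a bound for the mean number of critical points of a Morse program.

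AMS Subject Classification: 90C31, 90C26, 58K05, 26B30

Key Words: Morse programs, Global sensitivity analysis, Bounded variation, Exact penalty, Sard's theorem

## SIGNIFICANCE AND EXPLANATION

A numerical method satisfies equality constraints only up to a tolerance. In a nonconvex problem, a small tolerance can admit a distant point that is much better than every feasible one. Genericity theorems say that, for almost all sufficiently smooth problems, this stops once the tolerance is small enough. They do not say how small, or what the expected error is. We find the order of the expected error in terms of the smoothness of the constraints.

## Introduction

Let $D$ be the closed unit ball of $R^n$. We consider the programs

$$(P(u,b)):\qquad \underset{x\in D}{\text{minimize}}\ \{f(x)-u^Tx\quad\text{subject to}\quad g(x)=v,\ h(x)\le w\},$$

where $f:R^n\to R$, $g:R^n\to R^m$, $h:R^n\to R^p$; $b=(v,w)$; $1\le m\le n$, $p\ge0$.

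Fix a real number $T$. Let $\omega(u,b)$ be the smaller of $T$ and the global optimum value, so that $\omega=T$ for infeasible programs. Define $\omega^\delta(u,b)$ in the same way for the relaxed constraints

$$|g_i(x)-v_i|\le\delta,\qquad h_j(x)\le w_j+\delta .$$

Following Spingarn and Rockafellar [16], Fujiwara [9] proved that if $p=0$, $n>m$, $f\in C^2$ and $g\in C^{n-m+1}$, then almost every $(P(u,b))$ is a Morse program. Such a program has finitely many critical points, and the optimum value is $C^2$ near almost every feasible parameter. See [10] for general perturbations and [7] for semialgebraic data.

These results describe $\omega$ near a good parameter. They do not control its total change across a region of parameters, where it may have infinitely many jumps. That is the question treated here.

Let $f\in C^2$ and $g,h\in C^k$, let $\Omega$ be a bounded box of parameters $(u,b)$, and put

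$$\nu:=n-m+2,\qquad s:=\min\Big\{1,\ 2-\frac{\nu}{k}\Big\}.$$

Our main result (Theorem B) is that, for $k>\nu/2$,

$$\int_\Omega(\omega-\omega^\delta)\le C\delta^s\qquad(0<\delta\le1).$$

Consequently, within a bounded set of such data, a uniform change of size $\varepsilon$ changes $\omega$ by $O(\varepsilon^s)$ in the mean. For $k\ge\nu$, the function $\omega$ is locally of bounded variation, and the least exact penalty parameter exceeds $L$ on a subset of $\Omega$ of measure $O(1/L)$ (Theorem C). For $m\ge2$, none of $s$, $\nu/2$ and $\nu$ can be improved (Theorem D). The starting point is that, under Fujiwara's hypotheses, the number of critical points has finite mean, with a bound linear in the highest derivatives of the constraints (Theorem A).

Several special cases are classical. Under the Mangasarian–Fromovitz condition the value is locally Lipschitz (Gauvin [11]). With inequalities alone it is monotone in $b$, which Clarke [5] used to obtain calmness almost everywhere. For semialgebraic data, bounded variation follows from piecewise monotonicity.

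For general smooth equalities, the closest estimate we know is Yomdin's quantitative Sard theorem [17]. It bounds the measure of the $\delta$-neighborhood of the critical values of $g$ by $C\delta^{1-(n-m+1)/k}$. This exponent is positive only for $k>n-m+1$, and it never reaches one. Our exponent is positive with about half as many derivatives, and it equals one at $k=n-m+2$. The rate $O(\delta)$ cannot be obtained by discarding a neighborhood of the critical values, since even a $C^\infty$ function can have infinitely many of them.

Theorem A is related to the integral bounds for components and Betti numbers of level sets due to Vitushkin (see [19]), Gulevich [12] and Yomdin [18]. See also [15] for surfaces and [2] for persistent Betti numbers. For sufficiently smooth $f$ and $g$, bounds of that kind would also yield bounded variation by slicing. Here we obtain the exact thresholds, allow a $C^2$ objective, and control the worst perturbation of size $\delta$ at each parameter.

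## 1. Preliminaries and Notation.

We write $f_u(x):=f(x)-u^Tx$ and $G:=(g,h)$. For a vector, $|\cdot|$ is the maximum norm, and for a set it is Lebesgue measure. A *box* is a product of compact intervals of positive length, and $\Omega=U\times V$ with $U\subset R^n$, $V\subset R^{m+p}$. A number is *dyadic* if it is one of $1,\frac12,\frac14,\dots$. For a matrix $A$, $|\wedge^jA|$ is the sum of the absolute values of its $j\times j$ minors, with $|\wedge^0A|=1$.

The order $k\ge1$ is real. For noninteger $k$, $C^k$ is the usual Hölder class. The $C^k$ norm on $[-1,1]^n$ is denoted by $\|\cdot\|_k$.

Since $D$ is compact, $\omega$ and $\omega^\delta$ are lower semicontinuous, and they are bounded for $u\in U$, uniformly in $b$ and $\delta$. Also

$$\omega^\delta(u,b)=\min_{|a|\le\delta}\omega(u,b+a),\qquad \omega^\delta\uparrow\omega\quad\text{as }\delta\downarrow0 .$$

We use the following standard facts.

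(1.1) (Sard's theorem; see [8].) Almost every point of $R^l$ is a regular value of a $C^\infty$ map from a manifold to $R^l$.

(1.2) (Area formula [8].) If $\Phi$ is a $C^1$ map from an open subset of $R^n$ to $R^n$, and $E$ is a Borel subset of its domain, then $\int\#(E\cap\Phi^{-1}(y))\,dy=\int_E|\det D\Phi|$.

(1.3) (Bézout's theorem.) Under a polynomial map $R^j\to R^j$ of degree at most $e$, each point has at most $e^j$ preimages with nonzero Jacobian determinant.

(1.4) ([13], Appendix A.) $\|\phi\psi\|_j\le C(\|\phi\|_0\|\psi\|_j+\|\phi\|_j\|\psi\|_0)$, where $C$ depends only on $n$ and $j$.

(1.5) ([13], Appendix A.) If the $C^k$ norm of $G$ on $[-2,2]^n$ is at most $K$, there are $C^\infty$ maps $G_r$, $0<r\le1$, such that

$$\|G_r-G\|_0\le CKr^k,\qquad \|G_r\|_j\le C_jK\max\{1,r^{k-j}\}\quad(j=0,1,\dots).$$

They are obtained by convolution with a kernel having enough vanishing moments.

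(1.6) ([1], Chapter 3.) A locally integrable function $\phi$ belongs to $BV_{loc}$ if and only if $\int_\Omega|\phi(z+a)-\phi(z)|\,dz=O(|a|)$ as $a\to0$, for every box $\Omega$. In that case, on almost every line with a given direction, $\phi$ agrees almost everywhere with a function of locally bounded variation. The variations on these lines are locally integrable over the family of lines.

Applying the one-dimensional Hardy–Littlewood maximal inequality to the derivative measure on each line gives:

(1.7) If $\phi\in BV_{loc}$ and $a$ is a fixed vector, then

$$\big|\{z\in\Omega:\ |\phi(z+\delta a)-\phi(z)|>L\delta\ \text{ for some dyadic }\delta\}\big|\le C/L .$$

Here $C$ depends only on $a$ and the variation of $\phi$ on a larger box.

## 2. Morse Programs: The Mean Number of Critical Points.

For $x\in D$, let $\Sigma(x)$ be the open unit ball or the unit sphere, whichever contains $x$.

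**Definition.** Let $F:R^n\to R^l$, $l\ge0$. We denote by $N_F(u,y)$ the number of $x\in D$ such that

- $F(x)=y$,
- $F|_{\Sigma(x)}$ is a submersion at $x$, and
- $x$ is a critical point of $f_u$ on $\Sigma(x)\cap F^{-1}(y)$.

For a Morse program this is the number of critical points in the sense of [9]. The function $N_F$ is Borel, because the sets $\{N_F\ge i\}$ are $\sigma$-compact. It vanishes if $l>n$. If $l=0$, integration in $y$ is omitted.

The following inequality uses Yomdin's method of polynomial approximation on small cubes [17], together with a packing argument that sums over all scales without loss.

**Lemma 1.** *Let $1\le j\le n$ and let $W:[-1,1]^n\to R^M$ be of class $C^j$. Then*

$$\int_{\{W\ne0\}}|W|^{1-j}\,|\wedge^jDW|\le C\|W\|_j,$$

*where $C$ depends only on $n$ and $M$.*

**Proof.** Both sides are homogeneous of degree one, so assume $\|W\|_j\le1$. Let $Q\subset[-1,1]^n$ be a closed dyadic cube of side $r\le1$. The Taylor polynomial $P_Q$ of degree $j-1$ at its center satisfies

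$$|W-P_Q|\le\kappa r^j,\qquad |DW-DP_Q|\le\kappa r^{j-1}\quad\text{on }Q,\tag{2.1}$$

for a constant $\kappa\ge1$. Put

$$t_r:=4\kappa r^j,\qquad A_r:=\{t_r<|W|\le2^jt_r\}.$$

The sets $A_r$, with $r$ dyadic, cover $\{W\ne0\}$. Let $\mathcal Q$ consist of all dyadic cubes $Q$ that meet $A_r$, where $r$ is the side of $Q$.

First we estimate the contribution of one $Q\in\mathcal Q$. Write $t=t_r$. On $Q\cap A_r$, (2.1) gives $|P_Q|\le Ct$ and

$$|\wedge^jDW|\le C\sum_{i=0}^j(t/r)^{j-i}\,|\wedge^iDP_Q| .$$

Consider an $i\times i$ minor of $DP_Q$, and fix the $n-i$ variables not belonging to its columns. It is then the Jacobian determinant of a polynomial map $R^i\to R^i$. By (1.2) and (1.3), the integral of its absolute value over the part of the slice where $|P_Q|\le Ct$ is at most $Ct^i$. Integrating the remaining variables, we get

$$\int_{Q\cap A_r}|\wedge^iDP_Q|\le Ct^ir^{n-i}.$$

This also holds for $i=0$. Hence

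$$\int_{Q\cap A_r}|W|^{1-j}|\wedge^jDW|\le Ct\,r^{n-j}\le C|Q| .\tag{2.2}$$

It remains to bound $\sum_{Q\in\mathcal Q}|Q|$. For $Q\in\mathcal Q$ we have $\mu:=\max_Q|P_Q|\ge3t/4$. By equivalence of norms on polynomials of bounded degree, $|DP_Q|\le C\mu/r$ on $Q$. So there is an integer $c\ge4$, depending only on $n$ and $M$, such that $Q$ contains a dyadic cube $E_Q$ of side $2^{-c}r$ on which $|P_Q|\ge2\mu/3\ge t/2$. By (2.1),

$$|W|\ge\kappa r^j\quad\text{on }E_Q.$$

No cube $Q'\in\mathcal Q$ is contained in $E_Q$. Indeed, its side $r'$ would satisfy $\kappa r^j\le 2^j\cdot4\kappa r'^j$, so that $r'\ge r/8>2^{-c}r$.

Now take a point $x$ on no dyadic hyperplane, and let $Q$ be the largest cube of $\mathcal Q$ with $x\in E_Q$, if there is one. Every $Q'\in\mathcal Q$ with $x\in E_{Q'}$ contains $x$ and has side in $(2^{-c}r,r]$. There are at most $c$ such cubes. Therefore

$$\sum_{Q\in\mathcal Q}|Q|=2^{cn}\sum_{Q\in\mathcal Q}|E_Q|\le c\,2^{cn+n}.$$

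Summing (2.2) proves the lemma. Q.E.D.

**Theorem A.** *Let $0\le l\le n$, let $f\in C^2$, and let $F:R^n\to R^l$ be of class $C^{n-l+1}$. For every box $U$,*

$$\int_U\int_{R^l}N_F(u,y)\,dy\,du\le C\,(1+\|F\|_{n-l+1}),$$

*where $C$ depends only on $n$, $U$ and bounds for $\|f\|_2$ and $\|F\|_1$.*

**Proof.** We first count the points $x\in(-1,1)^n$ at which $F(x)=y$, $DF(x)$ has rank $l$, and $\nabla f(x)-u$ is in the range of $DF(x)^T$. If $l=0$, the bound is (1.2) for $\nabla f$. If $l=n$, it is (1.2) for $F$.

Suppose $0<l<n$ and put $d=n-l$. Let $W=(W_I)$ be the vector of $l\times l$ minors of $DF$, indexed by their column sets $I$. The open sets $O_I:=\{|W_I|>|W|/2\}$ cover the points where $DF$ has rank $l$. On $O_I$, elimination of the multiplier turns the critical point equation into

$$u_{I^c}=\Psi(x):=\nabla_{I^c}f(x)-B(x)^T(\nabla_If(x)-u_I),\qquad B:=(D_IF)^{-1}D_{I^c}F .$$

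Fix $u_I$ in the projection of $U$. By Cramer's rule, each entry of $B$ has the form $\pm W_{I'}/W_I$. Hence

$$D\Psi=A_0+|W|^{-1}A_1\,DW\quad\text{on }O_I,$$

where the matrices $A_0(x)$ and $A_1(x)$ are bounded by $C$. Laplace expansion along the rows of $DF$, followed by the Cauchy–Binet formula, gives

$$|\det D(\Psi,F)|\le C|W|\,|\wedge^dD\Psi|\le C\sum_{j=0}^d|W|^{1-j}|\wedge^jDW| .$$

By (1.2) and Lemma 1, the number of counted points in $O_I$, integrated over $(u_{I^c},y)$, is at most $C\|W\|_d$. By (1.4),

$$\|W\|_d\le C\|F\|_1^{\,l-1}\|F\|_{d+1}.$$

Integrating over $u_I$ and summing over $I$, we obtain the bound for the points in the open ball.

The sphere contributes nothing if $l=n$, and at most two points if $n=1$. Otherwise, cover it by finitely many patches, each the graph of a $C^\infty$ function with bounded derivatives over an open cube in a coordinate hyperplane. On a patch $x=(z,\varphi(z))$ the objective is

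$$[f(z,\varphi(z))-u_n\varphi(z)]-(u_1,\dots,u_{n-1})^Tz .$$

Fix $u_n$, rescale the cube, and apply the first part in dimension $n-1$ to $F(z,\varphi(z))$. Then integrate over $u_n$. Q.E.D.

**Remark.** Averaging the critical points of linear functions to obtain a curvature integral goes back to Chern and Lashof [4]. Below it will be essential that the bound is *linear* in $\|F\|_{n-l+1}$, because this fixes the exponent $s$.

## 3. Equality and Inequality Constraints: Stability in the Mean.

In Sections 3 and 4 we assume

(H) The $C^2$ norm of $f$ and the $C^k$ norm of $G$ on $[-2,2]^n$ are at most $K$.

Constants depend only on $n,m,p,k,K,T$ and $\Omega$. Since $s=1$ for all $k\ge\nu$, we may assume $k\le\nu$.

Let $G_r=(g_r,h_r)$ be as in (1.5), and let $\omega_r$, $\omega_r^\delta$ be the value functions for the data $(f,G_r)$. For $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,p\}$, put

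$$F_{IJ}:=(g_{r,I},h_{r,J}),\qquad b_{IJ}:=(v_I,w_J),\qquad N_{IJ}:=N_{F_{IJ}}.$$

Call $b$ *regular* if every $b_{IJ}$ is a regular value of $F_{IJ}$, both on the open ball and on the sphere. By (1.1), almost every $b$ is regular.

If $I$ has $m-j$ elements, with $j\ge1$, then Theorem A involves at most $n-m+j+1=\nu+j-1$ derivatives of $F_{IJ}$. Also $\|G_r\|_1\le C$. So (1.5) gives

$$\int_U\int N_{IJ}(u,y)\,dy\,du\le Cr^{k-\nu+1-j}.\tag{3.1}$$

**Lemma 2.** *For $0<r\le1$ and $|a|\le2$,*

$$\int_\Omega|\omega_r(u,b+a)-\omega_r(u,b)|\le C|a|\,r^{k-\nu}.$$

**Proof.** By enlarging $\Omega$ and changing one coordinate at a time, we may assume that $a$ has only one nonzero coordinate. In each $w_j$ the function $\omega_r$ is monotone and bounded, which gives the bound $C|a|$.

Consider the coordinate $v_i$. Put $I=\{1,\dots,m\}\setminus\{i\}$, and fix $(u,v_I,w)$ such that all the values $b_{IJ}$ are regular in the above sense. For $\tau<T$ let

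$$X_\tau:=\{x\in D:\ g_{r,I}(x)=v_I,\ h_r(x)\le w,\ f_u(x)\le\tau\}.$$

Let $x$ minimize $f_u$ on a connected component of this compact set, and let $J$ be the set of indices with $h_{r,j}(x)=w_j$. Then $x$ is counted by $N_{IJ}(u,b_{IJ})$. Otherwise there would be a path from $x$ in the manifold $\Sigma(x)\cap F_{IJ}^{-1}(b_{IJ})$ along which $f_u$ strictly decreases. A short initial part of this path would lie in the same component, contradicting the choice of $x$.

Hence $X_\tau$ has at most $N:=\sum_JN_{IJ}(u,b_{IJ})$ components. The set

$$Y_\tau:=\{v_i:\ \omega_r(u,b)\le\tau\}=g_{r,i}(X_\tau)$$

is therefore a union of at most $N$ compact intervals. Its symmetric difference with a translate by $\pm|a|$ has measure at most $2N|a|$. Integrating over the bounded range of levels $\tau$, we get

$$\int_R|\omega_r(u,b+a)-\omega_r(u,b)|\,dv_i\le CN|a| .$$

Now integrate over $(u,v_I,w)$ and use (3.1) with $j=1$. Q.E.D.

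Lemma 2 concerns one perturbation $a$, whereas $\omega_r^\eta$ is a minimum over a whole cube of perturbations. The next lemma shows that this minimum is usually attained at a vertex. The argument is akin to the tube estimates of Davenport [6] and Vitushkin (see [19]). Below, $\sigma$ ranges over $\{-1,1\}^{m+p}$.

**Lemma 3.** *For $0<r\le1$ and $0<\eta\le2$, the equality*

$$\omega_r^\eta(u,b)=\min_\sigma\omega_r(u,b+\eta\sigma)\tag{3.2}$$

*holds on $\Omega$ outside a set of measure at most $C\eta\,r^{k-\nu}\sum_{j=1}^m(\eta/r)^{j-1}$.*

**Proof.** Discard the null set where some $b+\eta\sigma$ is not regular, and suppose that (3.2) fails. Then the left side is smaller than the right side, and so smaller than $T$. Let $x$ be a global solution of the relaxed program, and put

$$I=\{i:\ |g_{r,i}(x)-v_i|=\eta\},\qquad J=\{j:\ h_{r,j}(x)=w_j+\eta\}.$$

Choose $\sigma$ with $g_{r,i}(x)=v_i+\eta\sigma_i$ for $i\in I$, and with all other entries equal to $1$.

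If $I$ contained every index, $x$ would be feasible for the right-hand side $b+\eta\sigma$, and (3.2) would hold. So $I$ has $m-j$ elements for some $j\ge1$.

The inactive constraints remain satisfied near $x$. Hence $x$ locally minimizes $f_u$ on $\Sigma(x)\cap F_{IJ}^{-1}((b+\eta\sigma)_{IJ})$, and is counted by $N_{IJ}(u,(b+\eta\sigma)_{IJ})$.

For fixed $I,J,\sigma$, the points so counted do not depend on the $j$ coordinates $v_{I^c}$. But $v_{I^c}$ must lie within distance $\eta$ of $g_{r,I^c}(x)$ for one of these points. With the other parameters fixed, the possible $v_{I^c}$ therefore have measure at most

$$(2\eta)^jN_{IJ}(u,(b+\eta\sigma)_{IJ}).$$

Integrate over the other parameters using (3.1), and sum over $I,J,\sigma$. Q.E.D.

**Theorem B.** *Assume* (H) *with $k>\nu/2$. Then*

$$\int_\Omega(\omega-\omega^\delta)\le C\delta^s\qquad(0<\delta\le1),\qquad s=\min\{1,\,2-\nu/k\}.$$

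**Proof.** Take $r=c\,\delta^{1/k}$, where $c\in(0,1]$ is a constant so small that $\|G_r-G\|_0\le\delta/2$. Comparison of the feasible sets gives

$$\omega_r^{2\delta}\le\omega^\delta\le\omega^{\delta/2}\le\omega_r .$$

Apply Lemma 3 with $\eta=2\delta$, noting that $\eta/r\le2/c$. The exceptional set has measure at most $C\delta r^{k-\nu}$, and $\omega_r-\omega_r^{2\delta}$ is bounded on it. Off that set,

$$(\omega_r-\omega_r^{2\delta})(u,b)\le\sum_\sigma|\omega_r(u,b)-\omega_r(u,b+2\delta\sigma)| .$$

By Lemma 2 we obtain

$$\int_\Omega(\omega^{\delta/2}-\omega^\delta)\le\int_\Omega(\omega_r-\omega_r^{2\delta})\le C\delta r^{k-\nu}\le C\delta^{2-\nu/k}.$$

Apply this to $\delta,\delta/2,\delta/4,\dots$ and add. The series on the right converges because $k>\nu/2$. The left side sums to $\int_\Omega(\omega-\omega^\delta)$ by monotone convergence. Q.E.D.

**Corollary 4.** *Let $(f,G)$ and $(\tilde f,\tilde G)$ both satisfy* (H) *with $k>\nu/2$. Suppose $|f-\tilde f|\le\varepsilon$ and $|G-\tilde G|\le\varepsilon$ on $D$, where $0<\varepsilon\le1$.*

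*(a) The value functions satisfy $\int_\Omega|\omega-\tilde\omega|\le C\varepsilon^s$.*

*(b) Let $\Omega'\subset\Omega$ be the set where both programs are feasible. Their global solutions $x$ and $\tilde x$ are unique almost everywhere on $\Omega'$, and $\int_{\Omega'}|x-\tilde x|\le C\varepsilon^{s/2}$.*

**Proof.** We have $\tilde\omega\ge\omega^\varepsilon-\varepsilon$ and $\omega\ge\tilde\omega^\varepsilon-\varepsilon$. Hence

$$|\omega-\tilde\omega|\le(\omega-\omega^\varepsilon)+(\tilde\omega-\tilde\omega^\varepsilon)+\varepsilon,$$

and (a) follows from Theorem B.

For (b), take $T$ larger than both objectives on $D$ for all $u$ within distance one of $U$. For feasible $b$, the function $\omega(\cdot,b)$ is concave and 1-Lipschitz in the Euclidean norm. At its points of differentiability in $U$, the only global solution is $x=-\nabla_u\omega$. For $0<\eta\le1$, concavity gives, almost everywhere,

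$$0\le\partial_{u_i}\omega(u,b)-\frac{\omega(u+\eta e_i,b)-\omega(u,b)}{\eta}\le\partial_{u_i}\omega(u,b)-\partial_{u_i}\omega(u+\eta e_i,b).$$

The integral of the last expression in $u_i$ is at most $2\eta$. The same holds for $\tilde\omega$. Using (a) on a larger box, we get

$$\int_{\Omega'}|x-\tilde x|\le C\eta+C\varepsilon^s/\eta .$$

Choose $\eta=\varepsilon^{s/2}$. Q.E.D.

**Remark 1.** Under the hypotheses of [9] we have $k=n-m+1$, and so $s=(n-m)/(n-m+1)$.

**Remark 2.** If $m=1$ and $p=0$, the proofs of Lemmas 2 and 3 count only critical points of $f_u$ on the ball and the sphere. No smoothing is then needed, and Theorem B holds with exponent one for every continuous $g$. This is why Section 6 assumes $m\ge2$.

## 4. Equality and Inequality Constraints: Bounded Variation and Exact Penalties.

Let

$$\Lambda(u,b):=\sup_{\delta>0}\frac{\omega(u,b)-\omega^\delta(u,b)}{\delta}.$$

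Suppose that the program is feasible and $T\ge\max_Df_u$. Then $\Lambda$ is the least $L\ge0$ for which

$$\omega(u,b)=\min_{x\in D}\Big\{f_u(x)+L\max\big(|g(x)-v|,\ |(h(x)-w)_+|\big)\Big\}.$$

Thus $\Lambda$ is the least exact penalty parameter, or the global modulus of calmness (cf. Burke [3]). It involves all tolerances at once, so Theorem B alone does not bound its distribution.

**Theorem C.** *Assume* (H) *with $k\ge n-m+2$. Then*

*(a) $\omega\in BV_{loc}(R^n\times R^{m+p})$;*

*(b) $|\{(u,b)\in\Omega:\ \Lambda(u,b)>L\}|\le C/L$ for every $L>0$.*

**Proof.** Corollary 4(a), with $\tilde f=f$ and $\tilde G=G-a$, bounds the $L^1(\Omega)$ norm of $\omega(u,b+a)-\omega(u,b)$ by $C|a|$. Since $\omega$ is Lipschitz in $u$, (a) follows from (1.6).

For (b), take $k=\nu$. Since $\nu\ge2$, there is $C_0\ge1$ with $\|G_r-G\|_0\le C_0r^2$. Let $L\ge2C_0$. For each dyadic $\delta\le2/L$, put

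$$r=\delta,\qquad \varepsilon=C_0\delta^2\le\delta .$$

By comparison of feasible sets and Lemma 3, outside a set of measure $C\delta$ we have

$$\omega^\delta(u,b)\ge\omega_r^{2\delta}(u,b)=\min_\sigma\omega_r(u,b+2\delta\sigma)\ge\min_\sigma\omega^\varepsilon(u,b+2\delta\sigma).$$

By Theorem B on a larger box and Markov's inequality, $\omega^\varepsilon\ge\omega-\delta$ at all the points $(u,b+2\delta\sigma)$, except on a set of measure $C\varepsilon/\delta\le C\delta$.

The measures of these exceptional sets add up to at most $C/L$. Outside their union,

$$\omega^\delta(u,b)\ge\min_\sigma\omega(u,b+2\delta\sigma)-\delta\qquad\text{for all dyadic }\delta\le2/L.\tag{4.1}$$

Now apply (a) and (1.7) in the finitely many directions $(0,2\sigma)$. Outside a further set of measure $C/L$,

$$\omega(u,b+2\delta\sigma)\ge\omega(u,b)-L\delta\qquad\text{for all }\sigma\text{ and all dyadic }\delta.\tag{4.2}$$

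At the remaining parameters, (4.1) and (4.2) give $\omega-\omega^\delta\le(L+1)\delta$ for dyadic $\delta\le2/L$. By monotonicity in $\delta$, we get $\omega-\omega^\delta\le2(L+1)\delta$ for all $\delta\le1/L$. For $\delta>1/L$, boundedness gives $\omega-\omega^\delta\le C\le CL\delta$.

Hence $\Lambda\le CL$ outside a set of measure $C/L$. Rescaling $L$ proves (b) for large $L$. For bounded $L$ it follows from $|\Omega|<\infty$. Q.E.D.

**Remark.** Let $p=0$, $n>m$, and let $T$ be large. By [9], near almost every feasible parameter $\omega$ is $C^2$ and $\nabla_v\omega=-\lambda$, where $\lambda$ is the Lagrange multiplier of the global solution. So for $k\ge n-m+2$, part (a) shows that $\lambda$ is integrable over the feasible part of $\Omega$. It also shows that the jumps of $\omega$ in $\Omega$, weighted by their area, have finite total size.

## 5. Fixed Objective Functions.

If the objective is as smooth as the constraints, it need not be perturbed.

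**Proposition 5.** *Let $f,g,h\in C^k$ with $k>\nu/2$. For every box $V$ there is a constant $C$ such that*

$$\int_V\big(\omega(0,b)-\omega^\delta(0,b)\big)\,db\le C\delta^s\qquad(0<\delta\le1).$$

*If $k\ge\nu$, then $\omega(0,\cdot)\in BV_{loc}(R^{m+p})$.*

**Proof.** Consider the auxiliary program

$$\underset{x\in D}{\text{minimize}}\ \{-u^Tx\quad\text{subject to}\quad g(x)=v,\ h(x)\le w,\ f(x)\le t\},$$

with cap $1$ and value function $\hat\omega(u,b,t)$. Let $u$ range over a box on which $|u^Tx|\le1/2$ for $x\in D$. Let $t$ range over an interval containing all values of $\omega(0,\cdot)$.

If $\omega^\delta(0,b)\le t<\omega(0,b)$, then $t<T$. The auxiliary program is therefore infeasible, while its $\delta$-relaxation is feasible. So $\hat\omega-\hat\omega^\delta\ge1/2$ at $(u,b,t)$. By Theorem B, these pairs $(b,t)$ with $b\in V$ have measure at most $C\delta^s$. This measure is the integral to be estimated.

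The last assertion follows from (1.6) and

$$|\omega(0,b+a)-\omega(0,b)|\le(\omega-\omega^{|a|})(0,b)+(\omega-\omega^{|a|})(0,b+a).$$

Q.E.D.

Taking $f=0$, $p=0$ and $T=1$, we obtain a statement about the set of feasible right-hand sides.

**Corollary 6.** *Let $g:R^n\to R^m$ be of class $C^k$, with $m\le n$ and $k>\nu/2$. Then*

$$|\{v:\ 0<\operatorname{dist}(v,g(D))\le\delta\}|\le C\delta^s\qquad(0<\delta\le1).$$

*If $k\ge\nu$, then $g(D)$ has finite perimeter.*

## 6. Two or More Equality Constraints: Sharpness.

The construction below adapts the singular maps of Whitney and Kaufman (see [14]). Every program in the box is feasible, so the lower bounds do not come from the value assigned to infeasible programs.

**Theorem D.** *Let $2\le m\le n$, $p=0$, $k\ge1$, $T\ge2$, and*

$$\gamma>\max\{0,\,2-\nu/k\}.$$

*There are $f\in C^\infty$, $g\in C^k$, a box $V\subset g(D)$ and nonzero vectors $a_j\to0$ with the following property. For every $u$ of Euclidean norm at most $1/4$ and every $j$,*

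$$\big|\{v\in V:\ \omega(u,v)-\omega(u,v+a_j)\ge\tfrac12\}\big|\ge|a_j|^\gamma .\tag{6.1}$$

*Consequently:*

*(a) for $k\le\nu/2$, no positive exponent is valid in Theorem B;*

*(b) for $\nu/2<k<\nu$, no exponent larger than $s$ is valid;*

*(c) for $k<\nu$, both conclusions of Theorem C can fail.*

**Proof.** Choose $k'>\max\{k,\nu/2\}$ with $2-\nu/k'<\gamma$. For an integer $B$, put

$$M=B^\nu,\qquad \rho=\frac1{4B},\qquad \theta=\rho^{k'}.$$

As $B\to\infty$, we have $M\theta^2\to0$ and $\log(M\theta^2)/\log\theta\to2-\nu/k'$. Let $Z=[-2,2]^2$. We can therefore fix $B$ so large that

$$\theta^\gamma\le M\theta^2<1\tag{6.2}$$

and that $(0,2)^2$ contains $M$ disjoint squares $\psi_i(Z)$, where $\psi_i(\xi)=c_i+\theta\xi$.

Divide $[0,1]^\nu$ into $(B+1)^\nu$ equal cells. In $M$ of them, take the concentric cube of side $\rho$, and write it as $Q_i=\phi_i([0,1]^\nu)$ with $\phi_i$ a homothety. Let $\chi_i$ be a $C^\infty$ function with values in $[0,1]$, equal to one on $Q_i$ and supported in the interior of its cell.

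In the interior of one further cell, support a $C^\infty$ map $H:R^\nu\to R^2$ whose image is exactly $E:=[-1,0]\times[0,1]$. This is possible because $\nu\ge2$ and $0\in E$. Put

$$\Gamma_0:=H+\sum_{i=1}^M\chi_ic_i .$$

The image of $\Gamma_0$ consists of $E$ and the segments $[0,c_i]$.

For a word $\alpha=i_1\cdots i_j$, write $\phi_\alpha=\phi_{i_1}\circ\dots\circ\phi_{i_j}$, define $\psi_\alpha$ likewise, and put $Q_\alpha=\phi_\alpha([0,1]^\nu)$. The empty word gives the identity maps. Define

$$\Gamma:=\sum_{j\ge0}\theta^j\sum_{\alpha\text{ of length }j}\Gamma_0\circ\phi_\alpha^{-1}.$$

For fixed $j$ the summands have disjoint supports, so the $j$-th term has $C^k$ norm at most $C(\theta\rho^{-k})^j$. Since $k'>k$, we have $\Gamma\in C^k$. It vanishes outside $(0,1)^\nu$.

We next describe $S:=\Gamma(R^\nu)$. If $z\in Q_\alpha$ lies in no cube of the next generation, then

$$\Gamma(z)=\psi_\alpha\big(\Gamma_0(\phi_\alpha^{-1}z)\big).$$

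If $z$ lies in cubes of every generation, then for each $j$ the point $\Gamma(z)$ lies in one of $M^j$ fixed squares of side $4\theta^j$. By (6.2), these values form a null set. Hence $S$ contains $\bigcup_\alpha\psi_\alpha(E)$ and differs from it by a null set.

Put $E'=[-2,-1)\times[0,1]$. The sets $E$ and $E'$ are disjoint subsets of $Z\setminus\bigcup_i\psi_i(Z)$. So all the sets $\psi_\alpha(E)$ and $\psi_\alpha(E')$ are pairwise disjoint. For $\alpha$ of length $j$, translation by $(\theta^j,0)$ carries $\psi_\alpha(E')$ into $\psi_\alpha(E)$. Therefore

$$|\{\xi\in Z\setminus S:\ \xi+(\theta^j,0)\in S\}|\ge(M\theta^2)^j\ge\theta^{j\gamma}.\tag{6.3}$$

Finally we define the program. Let $\Gamma^*:R^\nu\to R^2$ be a $C^\infty$ map supported in $Q^*:=[2,3]^\nu$ whose image contains $Z$. Let $\beta$ be a $C^\infty$ function equal to zero on $[0,1]^\nu$ and to one on $Q^*$. Choose $\ell>0$ with $[-3\ell,3\ell]^n\subset D$, and write $x=\ell\,(y,z)$ with $y\in R^{m-2}$, $z\in R^\nu$. Set

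$$f(x)=\beta(z),\qquad g(x)=\big(y,\ \Gamma(z)+\Gamma^*(z)\big),\qquad V=[-1,1]^{m-2}\times Z .$$

Every $v=(y,\xi)\in V$ has a feasible point with $z\in Q^*$. If $\xi\in S$, it also has one with $z\in[0,1]^\nu$, so $\omega(u,v)\le1/4$. If $\xi\notin S$, every feasible point has $z\in Q^*$, so $\omega(u,v)\ge3/4$. Now (6.3) gives (6.1) with $a_j=(0,\dots,0,\theta^j,0)$.

On the set in (6.1), we have $\omega-\omega^{|a_j|}\ge1/2$ and $\Lambda\ge1/(2|a_j|)$. Since $\gamma$ can be taken arbitrarily close to $\max\{0,2-\nu/k\}$, the first inequality gives (a) and (b). If $k<\nu$, take $\gamma<1$. Then (6.1) and (1.6) exclude bounded variation, and the second inequality excludes the bound $C/L$. Q.E.D.

**Remark 1.** For $m\ge2$ and $k\ge\nu$, the rates $\delta$ and $1/L$ are also optimal. Replacing $\Gamma$ by $H$ gives $C^\infty$ data for which $\omega$ jumps by at least $1/2$ across a piece of a hyperplane.

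**Remark 2.** We have not determined the exact tail of $\Lambda$ for $k<\nu$, or the best exponent in Corollary 4(b). Nor have we tracked how the constants depend on the dimension.
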